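# Ratio Statistics and the Range of the Fourth-Order Term for Multivariate Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting variance of an integrated periodogram has a Gaussian part, which a bootstrap with independent Wishart periodogram matrices reproduces, and a fourth-order part, which it misses. We determine the possible values of the second part for a given spectral density matrix, assumed smooth and positive definite. For linear processes, invertible or not, whose i.i.d. shocks have eight moments, the answer is an explicit eigenvalue formula. It identifies the multivariate ratio statistics. With as many shocks as components, a smooth functional has no fourth-order term for all linear processes if and only if it depends only on the determinant of the spectral density up to a constant factor. In dimension $m\ge2$ this excludes every nonconstant smooth function of finitely many spectral means. Under moment bounds on the shocks, the same eigenvalues give the smallest inflation of the Wishart bootstrap interval that is valid uniformly over all filters. Finally, a linear process with any number of shocks removes at most $m(m+1)/2$ degrees of freedom from the Gaussian covariance matrix. For general stationary processes, every positive definite limiting covariance matrix occurs.

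## 1. Introduction

The simplest frequency domain bootstrap draws the periodogram ordinates independently from their limiting distribution. For an $m$-variate series these are complex Wishart matrices, and we speak of the *Wishart bootstrap*. For an integrated periodogram it reproduces the variance that the statistic would have if the series were Gaussian. The true limiting variance contains a further term involving fourth-order cumulants. For univariate linear processes this term vanishes for the *ratio statistics* of Dahlhaus and Janas (1996), which include the sample autocorrelations.

For multivariate series the term is harder to avoid. It enters Bartlett's formula for cross-correlations (Su and Lund (2012)), and it limits time domain procedures such as the autoregressive sieve (Jentsch and Kreiss (2010), Meyer and Kreiss (2015)). In the frequency domain, recent work estimates it from subsamples. See Meyer et al. (2020) and Yu et al. (2023) for univariate series, Bera et al. (2025) for spatial data, and Rademacher et al. (2026) for functional data. The multivariate hybrid bootstrap is due to Meyer and Paparoditis (2023), cited below as MP. They suggest, on the basis of examples, that neither the Wishart bootstrap nor the vector sieve works for any relevant statistic of this type once noninvertible linear processes are admitted.

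This raises a question that precedes estimation. *Given the spectral density and the statistic, which values can the fourth-order term take, and when is zero the only one?* The spectral density determines the filter of a linear process only up to a unitary matrix function (cf. Lippi and Reichlin (1994)). This factor cancels from the limiting variance in dimension one, but not in higher dimensions.

We answer the question for positive definite spectral densities with $\sum_h|h|\,\|\Gamma(h)\|<\infty$, where $\Gamma$ is the autocovariance function. Linear processes have $d\ge m$ shocks with eight finite moments. The main results are as follows.

* The range of the limiting variance is determined by the ordered eigenvalues of the product of weight matrix and spectral density. The sharp lower bound is twice the sum of their variances over frequency (Theorem 3.1).
* We list all pairs of an integrated periodogram and a shock distribution for which the Wishart bootstrap is valid for every filter (Theorem 4.1). There is an exceptional family for two shocks.
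* For $d=m$, the smooth ratio functionals are exactly the scale-free functionals of $\det f$ (Theorem 4.3). This confirms the suggestion of MP for functions of finitely many integrated periodograms, and it shows that ratio statistics nevertheless exist in every dimension.
* Given bounds on the kurtosis and the eighth moments of the shocks, an explicit and minimal inflation of the Wishart interval is valid uniformly over all square-summable filters with a given spectral density (Theorem 4.6). It needs no subsampling.
* For several statistics, linearity imposes a sharp constraint that does not depend on $d$. General stationary processes attain every positive definite matrix (Theorems 3.5 and 3.6).

The closest earlier results concern a fixed filter. Hosoya and Taniguchi (1982) and Taniguchi, Puri and Kondo (1996) use the condition $A(B)=0$, in the notation of (2.3) below, to obtain limits free of fourth-order cumulants. To our knowledge the range over all filters has not been determined, nor has the class of statistics for which the condition holds for all filters. The majorization behind Theorem 3.1(i) is known from principal component filter banks (Tsatsanis and Giannakis (1995), Akkarakaran and Vaidyanathan (2001)). We prove the version needed here.

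Section 2 contains the assumptions and a uniform central limit theorem. Section 3 determines the range of the limiting variance, Section 4 treats bootstrap validity, and Section 5 gives numerical values. All proofs are in the Appendix. Numbered references to MP follow the arXiv version.

## 2. Preliminaries and basic results

We write $A^\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm, and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g(\lambda)\,d\lambda$. All matrix functions $g(\lambda)=\sum_hg_he^{-ih\lambda}$ below have real coefficients $g_h$. Equivalently, $g(-\lambda)$ is the entrywise conjugate of $g(\lambda)$.

We call $g$ *regular* if $\sum_h(1+|h|)\|g_h\|<\infty$. Let $\mathcal W$ be the real Banach space of regular Hermitian $m\times m$ functions, and let $\mathcal F$ be the open subset of those that are everywhere positive definite. By Wiener's lemma and the holomorphic functional calculus, real powers and logarithms of elements of $\mathcal F$ lie in $\mathcal W$.

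**Assumption 1.** The $\mathbb R^m$-valued stationary process $(X(t))$ has mean zero and spectral density $f\in\mathcal F$.

A *weight matrix* is a Hermitian, Riemann integrable $m\times m$ function $\Phi$. Unless stated otherwise, it is not zero almost everywhere. With $I_n$ the periodogram matrix of $X(1),\dots,X(n)$, put
$$M_n(\Phi)=\int_{-\pi}^{\pi}\operatorname{tr}(\Phi I_n)\,d\lambda,\qquad M(\Phi)=\int_{-\pi}^{\pi}\operatorname{tr}(\Phi f)\,d\lambda,\qquad V_n=\sqrt n\,\{M_n(\Phi)-M(\Phi)\}.$$
The real and imaginary parts of the statistics in MP have this form when their weight functions are Riemann integrable. For a smooth function of such statistics, the delta method applies with $\Phi$ equal to the gradient. Define
$$R=(2\pi f)^{1/2},\qquad \Psi=R\Phi R,\qquad \tau_0^2=2\langle\|\Psi\|^2\rangle. \tag{2.1}$$
The eigenvalues of $\Psi$ are those of $2\pi\Phi f$.

Let $\hat f$ be an estimator of $f$ and $\lambda_j=2\pi j/n$. The Wishart bootstrap draws independent circular complex normal vectors $d_j^*$ with covariance $\hat f(\lambda_j)$, $1\le j\le n/2$. It sets $I^*(\lambda_j)=d_j^*d_j^{*\dagger}$ and $I^*(-\lambda_j)=I^*(\lambda_j)^\top$, and uses
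$$V_n^*=\frac{2\pi}{\sqrt n}\sum_{1\le|j|\le n/2}\operatorname{tr}\big[\Phi(\lambda_j)\{I^*(\lambda_j)-\hat f(\lambda_j)\}\big].$$
If $\sup_\lambda\|\hat f-f\|\to0$ in probability, then Lyapunov's theorem gives
$$V_n^*\xrightarrow{d}\mathcal N(0,\tau_0^2)\quad\text{in probability}. \tag{2.2}$$
This is Lemma 3.9(iii) of MP, whose proof uses no other property of the data.

**Assumption 2.** For some $d\ge m$, $X(t)=\sum_{j\in\mathbb Z}B_je(t-j)$. The filter $B(\lambda)=\sum_jB_je^{-ij\lambda}$ is $m\times d$ and square-summable, with $BB^\dagger=2\pi f$. The shocks $e(t)$ are i.i.d. in $\mathbb R^d$ with mean zero, covariance $\mathrm{Id}$ and $E|e(0)|^8<\infty$.

The linear processes of MP have $d=m$. The case $d>m$ covers subvectors and sums of independent linear processes. We write $\mathcal B_d(f)$ for the set of *regular* filters with $BB^\dagger=2\pi f$. The corresponding processes satisfy the assumptions that MP impose on the process.

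Every filter has the form $B=RU$ with $UU^\dagger=\mathrm{Id}_m$. Let $\kappa_{ijkl}$ be the fourth-order cumulants of $e=e(0)$. For real symmetric $A$, put
$$\kappa(A)=\sum\kappa_{ijkl}A_{ij}A_{kl}=\operatorname{Var}(e^\top Ae)-2\|A\|^2.$$
The filter enters the limit through the real symmetric $d\times d$ matrix
$$A(B)=\langle B^\dagger\Phi B\rangle=\langle U^\dagger\Psi U\rangle. \tag{2.3}$$

**Lemma 2.1.** *Let Assumptions 1 and 2 hold, and write $nM_n(\Phi)=\sum_{s,t}e(s)^\top Q_{st}e(t)$ with $Q$ symmetric.*

*(i) Let the filter and the shock distribution depend on $n$, with $f$ and $d$ fixed and $E|e|^8$ bounded. Then $\tau_n^2=\tau_0^2+n^{-1}\sum_t\kappa(Q_{tt})$ is bounded, and $V_n\to\mathcal N(0,\tau^2)$ in distribution along every subsequence on which $\tau_n^2\to\tau^2$.*

*(ii) For a fixed process, $\tau_n^2\to\tau^2=\tau_0^2+\kappa(A(B))$.*

*(iii) $\operatorname{Var}M_n(\Phi)\le C\langle\|\Phi\|^2\rangle/n$, where $C$ depends only on $f$ and $E|e|^4$.*

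The formula in (ii) is classical. Together with (2.2), it shows that the Wishart bootstrap is valid, meaning consistent for the distribution of $V_n$, if and only if $\kappa(A(B))=0$.

From now on we take
$$\hat f=\frac1{2\pi}\sum_{|h|\le\ell}\hat\Gamma(h)e^{-ih\lambda},\qquad \ell=[n^{1/3}],$$
where $\hat\Gamma(h)$ are the sample autocovariances. By (iii) their entries have variance $O(1/n)$. With Assumption 1 this gives, uniformly over the processes in (i),
$$\sup_\lambda\|\hat f-f\|=O_P(n^{-1/6}),\qquad\langle\|\hat f-f\|^2\rangle=O_P(n^{-2/3}). \tag{2.4}$$
In particular $\hat f$ is positive definite with probability tending to one. When it is not, all estimators may be defined arbitrarily.

## 3. The range of the limiting variance

### 3.1. A single integrated periodogram

Add $d-m$ zeros to the eigenvalues of $\Psi(\lambda)$ and arrange the resulting numbers as $\mu_1(\lambda)\ge\dots\ge\mu_d(\lambda)$. Put
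$$\bar\mu_k=\langle\mu_k\rangle,\qquad\theta_d=\frac{\sum_k\bar\mu_k^2}{\langle\|\Psi\|^2\rangle}\in[0,1].$$
Let $\mathcal A_d$ be the set of real symmetric $d\times d$ matrices whose eigenvalues $a_1\ge\dots\ge a_d$ are majorized by $\bar\mu$. That is, $a_1+\dots+a_k\le\bar\mu_1+\dots+\bar\mu_k$ for all $k$, with equality for $k=d$. These objects depend only on $f$, $\Phi$ and $d$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*(i) $A(B)\in\mathcal A_d$ for every filter, and $\{A(B):B\in\mathcal B_d(f)\}$ is dense in $\mathcal A_d$. Hence, for a given shock distribution, the closure of the set of limiting variances is $\{\tau_0^2+\kappa(A):A\in\mathcal A_d\}$.*

*(ii) For every filter and every shock distribution,*
$$\tau^2\ \ge\ (1-\theta_d)\,\tau_0^2=2\sum_{k=1}^d\big\langle(\mu_k-\bar\mu_k)^2\big\rangle. \tag{3.1}$$
*If $\theta_d>0$, every value above this bound is attained with a regular filter and bounded shocks. If $\theta_d=0$, then always $\tau^2=\tau_0^2$.*

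*(iii) $\theta_d=0$ if and only if $d=m$ and $\Phi=c\,f^{-1}$ almost everywhere, for a scalar function $c$ with $\langle c\rangle=0$.*

**Remark 3.2.** The result does not rely on two-sided filters. If $f$ is rational, causal VARMA filters already give a dense subset of $\mathcal A_d$, as shown at the end of the proof.

**Example 3.3.** Let $m=1$ and $\langle\Psi\rangle=0$, as for a sample autocorrelation. For $d=1$ we have $\theta_1=0$, which is Bartlett's classical result. For every $d\ge2$,
$$\theta_d=\frac{\langle|\Psi|\rangle^2}{2\langle\Psi^2\rangle}\le\frac12 .$$
So for a component of any multivariate linear process, Bartlett's formula overstates the variance by a factor of at most two. For the lag $h$ autocorrelation of a white noise, $\Psi=\cos h\lambda$ and $\tau_0^2=1$. The sharp lower bound is then $1-4/\pi^2$.

**Example 3.4.** Example 2.5 of MP considers $\hat\rho_{12}(0)$ for $B=\mathrm{Id}+\Theta e^{-i\lambda}$, where $\Theta=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Here
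$$2\pi f=3\,\mathrm{Id}+2\Theta\cos\lambda,\qquad\Phi=\frac16\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mu_{1,2}=\tfrac13\cos\lambda\pm\tfrac12\sqrt{1-\tfrac49\cos^2\lambda}.$$
Thus $\tau_0^2=1$ and $\theta_2=\big\langle(1-\tfrac49\cos^2\lambda)^{1/2}\big\rangle^2\approx0.770$. Linear processes with this spectral density produce every limiting variance above $1-\theta_2\approx0.230$, and none below.

### 3.2. Several integrated periodograms

Let $\Phi_1,\dots,\Phi_J$ be weight matrices that are linearly independent in $L^2$. Let $G$ be the limiting covariance matrix of the corresponding statistics $V_n$. Its Wishart counterpart is $G_0=(2\langle\operatorname{tr}\Psi_i\Psi_j\rangle)_{i,j}$. Denote the eigenvalues of $G_0^{-1}G$ by $\nu_1,\dots,\nu_J$. A Wald statistic standardized by $G_0$ converges to $\sum_j\nu_jZ_j^2$ with independent standard normal $Z_j$. So $\sum_j(1-\nu_j)_+$ measures the degrees of freedom lost through the fourth-order term.

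**Theorem 3.5.** *Under Assumptions 1 and 2, for all $d$ and $J$,*
$$\sum_{j=1}^J(1-\nu_j)_+\le\frac{m(m+1)}2 .$$
*For every $f\in\mathcal F$, the right side is the supremum over $d$, $J$, weight matrices, regular filters and shock distributions.*

It is known that Bartlett's formula fails for general uncorrelated noise (Romano and Thombs (1996)). In fact, without linearity the spectral density gives no information about $G$.

**Theorem 3.6.** *Let $f\in\mathcal F$, let $\Phi_1,\dots,\Phi_J$ be as above, and let $G$ be any positive definite $J\times J$ matrix. There is a strictly stationary process with spectral density $f$, satisfying Assumptions 1 and 2 of MP, for which the vector of the statistics $V_n$ converges to $\mathcal N_J(0,G)$.*

We do not describe the complete set of matrices $G$ attainable by linear processes when $J>1$, and we do not claim that every singular $G$ occurs in Theorem 3.6.

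## 4. Bootstrap validity

### 4.1. Integrated periodograms

**Theorem 4.1.** *Fix $f\in\mathcal F$, $\Phi$, $d$, and a shock distribution as in Assumption 2. The Wishart bootstrap is valid for every $B\in\mathcal B_d(f)$ if and only if at least one of the following holds.*

*(a) All fourth-order cumulants of the shocks vanish.*

*(b) $d=m$, $\Phi=cf^{-1}$ almost everywhere for a scalar function $c$, and either $\langle c\rangle=0$ or $E|e|^4=m(m+2)$.*

*(c) $d=2$, $M(\Phi)=0$, and $\kappa_{1122}=\kappa_{1111}+\kappa_{2222}=\kappa_{1112}-\kappa_{1222}=0$.*

Gradients of correlations satisfy $M(\Phi)=0$. Case (c) therefore shows that, with two independent shocks of opposite excess kurtosis, Bartlett's Gaussian formula holds for all auto- and cross-correlations and all filters. There is no such exception for $d\ge3$.

Let $B^\circ$ be the $m\times m$ Wold filter of $f$. If only $B^\circ$ is allowed, validity for all shocks amounts to the finitely many conditions $A(B^\circ)=0$. The next result shows that admitting a single noninvertible root changes this completely.

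The result also covers the vector autoregressive sieve. That bootstrap imitates the *companion process*, whose filter is $B^\circ$ and whose shocks are i.i.d. copies of the standardized Wold innovation of $X$ (Meyer and Kreiss (2015)).

**Corollary 4.2.** *For $d=m$ and $f\in\mathcal F$, the following are equivalent.*

*(a) $\Phi=cf^{-1}$ almost everywhere, with $c$ scalar and $\langle c\rangle=0$.*

*(b) The Wishart bootstrap is valid for all $B\in\mathcal B_m(f)$ and all shock distributions.*

*(c) It is valid for all shock distributions for the filter $B^\circ$ and for the filters*
$$B^\circ\Big(\mathrm{Id}-xx^\top+\frac{z-a}{1-az}\,xx^\top\Big),\qquad z=e^{-i\lambda},\quad -1<a<1,\quad x\in\mathbb R^m,\ |x|=1 .$$

*(d) The process and its companion process have the same limiting variance, for all $B\in\mathcal B_m(f)$ and all shock distributions.*

### 4.2. Smooth functionals

Let $F:\mathcal F\to\mathbb R$ be Fréchet differentiable, with derivative $g\mapsto\int\operatorname{tr}(\Phi_fg)\,d\lambda$ for a weight matrix $\Phi_f$, possibly zero. An estimator whose error is $M_n(\Phi_f)-M(\Phi_f)+o_P(n^{-1/2})$ has the limiting variance $\tau^2$ that belongs to $\Phi_f$. We call $F$ a *ratio functional at $f$* if $\tau^2=\tau_0^2$ for all $B\in\mathcal B_m(f)$ and all shock distributions.

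**Theorem 4.3.** *(i) $F$ is a ratio functional at every $f\in\mathcal F$ if and only if $F(f)=F(g)$ whenever $\det f(\lambda)/\det g(\lambda)$ does not depend on $\lambda$.*

*(ii) Let $m\ge2$. Suppose that, on an open set $\mathcal O\subset\mathcal F$, $F$ is a continuously differentiable function of finitely many spectral means $M(\Phi_1),\dots,M(\Phi_J)$. If $F$ is a ratio functional at every $f\in\mathcal O$, then it is locally constant on $\mathcal O$.*

For $m=1$, part (i) is the scale invariance underlying Dahlhaus and Janas (1996). For $m\ge2$, basic examples are the cepstral coefficients $\langle\cos(h\lambda)\log\det f\rangle$, $h\ge1$. The next result verifies that the bootstrap works for them. Its first limit is of the type studied by Taniguchi, Puri and Kondo (1996). Let $\hat f^*$ be defined like $\hat f$, with $\hat\Gamma(h)$ replaced by
$$\Gamma^*(h)=\frac{2\pi}n\sum_{1\le|j|\le n/2}I^*(\lambda_j)e^{ih\lambda_j}.$$

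**Proposition 4.4.** *Let Assumptions 1 and 2 hold with $d=m$. Let $F(f)=\int c\log\det f\,d\lambda$, where $c$ is real, even and of bounded variation, with $\langle c\rangle=0$. Then $\sqrt n\{F(\hat f)-F(f)\}$ converges in distribution to $\mathcal N(0,4\pi m\int c^2d\lambda)$. The bootstrap statistic $\sqrt n\{F(\hat f^*)-F(\hat f)\}$ has the same limit, in probability.*

**Example 4.5.** A cross-correlation is a ratio functional at no spectral density. Indeed, its gradient has a principal $2\times2$ minor proportional to $\rho^2-1<0$, so it is not a multiple of $f^{-1}$. For $m\ge2$ the same holds for autocorrelations at nonzero lags, whose gradients have rank at most one.

Special spectral densities do admit further examples. At a white noise, $\operatorname{tr}\{\Gamma(h)\Gamma(0)^{-1}\}$ has gradient $\Gamma(0)^{-1}\cos h\lambda$. Hence
$$\frac nm\sum_{h=1}^H\big[\operatorname{tr}\{\hat\Gamma(h)\hat\Gamma(0)^{-1}\}\big]^2\xrightarrow{d}\chi^2_H$$
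for every uncorrelated linear process with $d=m$, whether or not it is independent over time.

### 4.3. Uniform validity

Let $\psi_1(\lambda)\ge\dots\ge\psi_m(\lambda)$ be the eigenvalues of $\Psi$, with positive and negative parts $\psi_k^\pm$. For all $d\ge2m$, $\theta_d$ equals
$$\theta=\frac{\sum_{k=1}^m\big(\langle\psi_k^+\rangle^2+\langle\psi_k^-\rangle^2\big)}{\langle\|\Psi\|^2\rangle}>0 .$$
Let $\hat\theta$ be the same quantity computed from $\hat f$.

Fix $f\in\mathcal F$, $d\ge m$, $K\ge0$ and $\beta<\infty$. Let $\mathcal P$ be the class of processes satisfying Assumption 2 with $E|e|^8\le\beta$ and $\kappa(A)\le K\|A\|^2$ for all symmetric $A$. For shocks with independent components, the last condition says that no excess kurtosis exceeds $K$. We take $\beta$ large enough that $\mathcal P$ contains shocks with independent components of excess kurtosis exactly $K$.

Let $q_n^*$ be the bootstrap $(1-\alpha)$-quantile of $|V_n^*|$, and let $z_\alpha$ be the $(1-\alpha)$-quantile of $|Z|$, $Z\sim\mathcal N(0,1)$.

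**Theorem 4.6.** *If $r_n\to r>0$ in probability uniformly over $\mathcal P$, then*
$$\lim_{n\to\infty}\ \inf_{\mathcal P}\ P\big(|V_n|\le r_nq_n^*\big)=P\Big(|Z|\le\frac{r\,z_\alpha}{\sqrt{1+K\theta/2}}\Big).$$
*In particular, $r_n=(1+K\hat\theta/2)^{1/2}$ gives limiting worst-case coverage exactly $1-\alpha$, and every factor with a smaller limit undercovers. The same holds if only regular filters are allowed.*

**Remark 4.7.** The theorem involves $\theta$, and not $\theta_d$, even when $d=m$. A filter that delays part of the frequency band by $n$ time points feeds the sample from two disjoint stretches of shocks, which in effect doubles their number. Consequently, for $K>0$ the uncorrected Wishart bootstrap is uniformly valid for no integrated periodogram. This includes the linear terms of univariate ratio statistics.

## 5. Numerical illustration

Table 1 evaluates the formulas above for the gradients of four functionals. The last two columns use $\alpha=0.05$ and $K=3$, the excess kurtosis of the Laplace distribution. They give the limiting worst-case coverage of the uncorrected interval and the factor that restores the nominal level. No simulation is involved.

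| Functional | Spectral density | $\theta_m$ | $\theta$ | Coverage | Factor |
|---|---|---|---|---|---|
| $\rho_{12}(h)$ | $\mathrm{Id}_2/2\pi$ | 1 | 1 | 0.785 | 1.581 |
| $\rho_{12}(0)$ | Example 3.4 | 0.770 | 0.770 | 0.818 | 1.468 |
| $\rho_{11}(h)$, $h\ge1$ | $\mathrm{Id}_2/2\pi$ | 0.405 | 0.405 | 0.878 | 1.268 |
| cepstral coefficient, $h\ge1$ | any | 0 | 0.405 | 0.878 | 1.268 |

*Table 1. Sensitivity of four weight matrices to the fourth-order term.*

## 6. Appendix: Proofs

For a bounded matrix function $g$, let $\mathcal C(g)$ be the convolution operator on square-summable sequences with blocks $g_{s-t}$. The map $\mathcal C$ is multiplicative, $\mathcal C(g)^\top=\mathcal C(g^\dagger)$, and $\|\mathcal C(g)\|_{\rm op}=\operatorname{ess\,sup}\|g\|_{\rm op}$. Let $\Pi$ be the projection onto the times $1,\dots,n$. Counting entries gives
$$\|\Pi\,\mathcal C(g)\|^2=n\langle\|g\|^2\rangle,\qquad\|\Pi\,\mathcal C(g)-\mathcal C(g)\Pi\|^2=2\sum_h\min(|h|,n)\|g_h\|^2=o(n). \tag{6.1}$$
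We write $\approx$ for equality up to an operator of Hilbert–Schmidt norm $o(\sqrt n)$.

**Proof of Lemma 2.1.** We have $Q=\mathcal C(B)^\top\Pi\,\mathcal C(\Phi)\Pi\,\mathcal C(B)$. Independence of the shocks gives
$$\operatorname{Var}\{nM_n(\Phi)\}=2\|Q\|^2+\sum_t\kappa(Q_{tt}). \tag{6.2}$$
Since $|\kappa(A)|\le(2+E|e|^4)\|A\|^2$ and $\|Q\|\le\|\mathcal C(R)\|_{\rm op}^2\|\Pi\,\mathcal C(\Phi)\|$, assertion (iii) follows from (6.1).

Now apply (6.1) to the fixed functions $R$ and $\Phi$. As $\mathcal C(U)^\top$ is an isometry,
$$Q\approx\mathcal C(U)^\top\Pi\,\mathcal C(\Psi)\,\mathcal C(U)\quad\text{uniformly in }U. \tag{6.3}$$
Hence $2\|Q\|^2=n\tau_0^2+o(n)$ and $\operatorname{Var}V_n=\tau_n^2+o(1)$. Also $\|Q\|_{\rm op}=O(1)$, and the bias of $M_n(\Phi)$ is $O(1/n)$ by Assumption 1.

For a fixed filter, (6.1) also gives $Q\approx\Pi\,\mathcal C(B^\dagger\Phi B)$. Therefore $\sum_t\|Q_{tt}-A(B)1_{\{1\le t\le n\}}\|^2=o(n)$, which proves (ii).

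For asymptotic normality we use the replacement method (cf. Rotar' (1979)). We may restrict $Q$ to finitely many times, chosen so that the discarded part has Hilbert–Schmidt norm at most one. With $\eta(t)=e(t)e(t)^\top-\mathrm{Id}$, the centred statistic is
$$n^{-1/2}\Big\{\sum_t\operatorname{tr}(Q_{tt}\eta(t))+\sum_{s\ne t}e(s)^\top Q_{st}e(t)\Big\}.$$
This expression is affine in each pair $(e(t),\eta(t))$. Replace the pairs one at a time by independent centred Gaussian pairs with the same covariance.

Put $q_t^2=\sum_s\|Q_{ts}\|^2\le d\|Q\|_{\rm op}^2$. At every stage, the part that depends on the $t$-th pair has $L^4$-norm $O(n^{-1/2}q_t)$. By Taylor's formula, the expectation of a test function with bounded third derivative changes in total by $O(n^{-3/2}\sum_tq_t^3)=O(n^{-1/2})$.

After diagonalization, the Gaussian version equals $\sum_i\{a_iZ_i+b_i(Z_i^2-1)\}$ with independent standard normal $Z_i$. Its variance is $\tau_n^2+o(1)$, and $\max_i|b_i|=O(n^{-1/2})$. Its cumulant of order $k\ge3$ is at most $C_k\sum_i(a_i^2+b_i^2)|b_i|^{k-2}\to0$ in absolute value. This proves (i). ∎

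**Proof of Theorem 3.1.** (i) The matrix $U^\dagger\Psi U$ has eigenvalues $\mu_1,\dots,\mu_d$. For a real orthogonal projection $E$ of rank $k$, Ky Fan's inequality gives
$$\operatorname{tr}\{EA(B)\}\le\langle\mu_1+\dots+\mu_k\rangle,$$
with equality for $k=d$. Maximizing over $E$ shows that $A(B)\in\mathcal A_d$.

Conversely, let $A=O\operatorname{diag}(a)O^\top\in\mathcal A_d$ with $O$ orthogonal. By Horn (1954), since $a$ is majorized by $\bar\mu$, there is a real orthogonal $H$ such that $H^\top\operatorname{diag}(\bar\mu)H$ has diagonal $a$. Choose a measurable unitary $W$ on $(0,\pi)$ with $W^\dagger(\Psi\oplus0)W=\operatorname{diag}(\mu)$, and extend it to negative frequencies by conjugation.

Put $D_N=\operatorname{diag}(e^{-ikN\lambda})_{k=1}^d$, and let $U_N$ consist of the first $m$ rows of $WHD_NO^\top$. Then
$$A(RU_N)=O\,\big\langle D_N^\dagger H^\top\operatorname{diag}(\mu)HD_N\big\rangle\,O^\top .$$
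The diagonal of the average equals $a$. Its other entries tend to zero as $N\to\infty$ by the Riemann–Lebesgue lemma. Thus $A(RU_N)\to A$.

It remains to pass to regular filters. Every measurable unitary function with real coefficients equals $\exp\Lambda$, for a bounded skew-Hermitian function $\Lambda$ with real coefficients. If $\Lambda_N$ are the Fejér means of $\Lambda$, then $\exp\Lambda_N$ is unitary and regular, and it converges to $\exp\Lambda$ in $L^2$. Hence
$$\text{regular unitary functions are }L^2\text{-dense among all unitary functions.} \tag{6.4}$$
Since $A(RU)$ is $L^2$-continuous in $U$, (i) follows.

(ii) Majorization implies $\|A(B)\|^2\le\sum_k\bar\mu_k^2=\theta_d\tau_0^2/2$. Together with $\kappa(A)\ge-2\|A\|^2$ this gives (3.1). It also settles the case $\theta_d=0$.

If $\theta_d>0$, choose a regular $B$ for which $A=A(B)\ne0$ and $\|A\|^2$ is arbitrarily close to $\sum_k\bar\mu_k^2$. Take shocks with independent coordinates in an eigenbasis of $A$. Let all of them be random signs, except one that belongs to an eigenvalue $a\neq0$. Give that one a symmetric law on at most three points, with variance one and fourth moment $b\ge1$. Then
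$$\tau^2=\tau_0^2-2\|A\|^2+a^2(b-1),$$
and $b$ is arbitrary.

(iii) The vector $\bar\mu$ has equal entries if and only if $\mu_1=\mu_d$ almost everywhere. Since $\Psi\neq0$, this means that $d=m$ and $\Psi=2\pi c\,\mathrm{Id}$ for a scalar $c$, that is, $\Phi=cf^{-1}$. In that case $\bar\mu_k=2\pi\langle c\rangle$ for all $k$.

For Remark 3.2, use the rational Wold filter in place of $R$, which leaves the eigenvalues unchanged. Approximate $\exp\Lambda_N$ by the rational unitary functions $\{(\mathrm{Id}+\Lambda_N/2r)(\mathrm{Id}-\Lambda_N/2r)^{-1}\}^r$, $r\to\infty$. Multiplication by a scalar Blaschke product with real coefficients removes the poles in the unit disc and does not change $A(B)$. ∎

**Proof of Theorem 3.5.** After a change of basis, the $\Psi_j$ are orthonormal for the inner product $\langle\operatorname{tr}\Psi\Psi'\rangle$, and $G$ is diagonal. With $A_j=\langle U^\dagger\Psi_jU\rangle$ we then have
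$$\nu_j=1+\kappa(A_j)/2\ge1-\|A_j\|^2 .$$
Let $(E_a)$ be an orthonormal basis of the real symmetric $d\times d$ matrices. Since $\operatorname{tr}(E_aA_j)=\langle\operatorname{tr}(UE_aU^\dagger\Psi_j)\rangle$, Bessel's inequality gives
$$\sum_j\|A_j\|^2\le\sum_a\langle\|UE_aU^\dagger\|^2\rangle=\Big\langle\sum_a\operatorname{tr}(SE_aSE_a)\Big\rangle,\qquad S=U^\dagger U .$$
Here $S$ is a projection of rank $m$, and $\sum_aE_aSE_a=\{(\operatorname{tr}S)\mathrm{Id}+S^\top\}/2$. The integrand therefore equals $(m^2+\operatorname{tr}SS^\top)/2\le m(m+1)/2$.

For sharpness let $d=mN$, and split the frequencies into $N$ cells of equal measure according to the size of $|\lambda|$. On the $k$-th cell let $U$ select the $k$-th block of $m$ shocks. Consider functions $\Psi$ that equal a real symmetric matrix $\Psi^{(k)}$ on the $k$-th cell. Then $A$ is block diagonal with blocks $\Psi^{(k)}/N$, so $2\|A\|^2=\tau_0^2/N$.

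Let the $k$-th block of $e$ be $\varepsilon_k\sqrt m\,u_\iota$. Here $u_1,\dots,u_m$ are the coordinate vectors, $\iota$ is uniform on $\{1,\dots,m\}$, and the $\varepsilon_k$ are random signs, all independent. Then $e$ has covariance $\mathrm{Id}$, and $e^\top Ae=(m/N)\sum_k\Psi^{(k)}_{\iota\iota}$.

This variable is constant for all $\Psi$ in a subspace of dimension $J=Nm(m+1)/2-m+1$. For a basis of that subspace, every $\nu_j$ equals $1-1/N$. The deficit is $J/N$, which tends to $m(m+1)/2$. By (6.4), regular filters come arbitrarily close. ∎

**Proof of Theorem 3.6.** We first construct a finite block. Let $T_j$ be the $Lm\times Lm$ section of $\mathcal C(\Psi_j)$. The operator norms of the $T_j$ are bounded. By (6.1), $H=(2L^{-1}\operatorname{tr}T_iT_j)_{i,j}$ tends to $G_0$, which is positive definite.

For $Z\sim\mathcal N(0,\mathrm{Id}_{Lm})$, the vector $q$ with entries $q_j=L^{-1/2}(Z^\top T_jZ-\operatorname{tr}T_j)$ has covariance $H$. Put
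$$\xi=H^{-1}(G^{1/2}H^{-1/2}-\mathrm{Id})\,q,\qquad Y_0=\Big(\mathrm{Id}+L^{-1/2}\sum_j\xi_jT_j\Big)Z .$$
The following bounds hold in every $L^p$-norm as $L\to\infty$, uniformly for $G$ in compact sets of positive definite matrices. We have $\xi=O(1)$ and $Z^\top T_iT_jZ=LH_{ij}/2+O(\sqrt L)$. Expanding the quadratic form gives
$$L^{-1/2}(Y_0^\top T_iY_0-\operatorname{tr}T_i)=(q+H\xi)_i+O(L^{-1/2})=(G^{1/2}H^{-1/2}q)_i+O(L^{-1/2}).$$

Next, $E(q_jZZ^\top)=2L^{-1/2}T_j$, and $\|E(\xi_i\xi_jZZ^\top)\|_{\rm op}=O(1)$ by the Cauchy–Schwarz inequality. Hence $S=E(Y_0Y_0^\top)$ satisfies $\|S-\mathrm{Id}\|_{\rm op}=O(1/L)$. The vector $Y=S^{-1/2}Y_0$ is symmetrically distributed, has covariance $\mathrm{Id}$, and has all moments. Moreover $Y^\top T_iY-Y_0^\top T_iY_0=O(1)$, so
$$L^{-1}\operatorname{Cov}(Y^\top T_iY,Y^\top T_jY)\to G_{ij}. \tag{6.5}$$

Now cut $\mathbb Z$ by a stationary renewal process into segments of length $L$ or $1$, each with probability $1/2$. Fill the long segments with independent copies of $Y$ and the short ones with independent $\mathcal N(0,\mathrm{Id}_m)$ vectors. Call the resulting process $u$.

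The type of the current segment and the position within it form a finite, irreducible, aperiodic Markov chain. So $u$ is strongly mixing at a geometric rate. As it has all moments, its cumulants of every order decay geometrically in the largest time gap (Doukhan and León (1989)). Thus $X=\mathcal C(R)u$ has spectral density $f$ and satisfies the assumptions of MP.

Integrated periodograms of $X$ are asymptotically normal. For trigonometric polynomial weights this follows from Brillinger (1981, Theorem 7.6.1). It extends to all weight matrices, because summable cumulants imply the bound of Lemma 2.1(iii).

Given the segmentation, $u$ is a centred white noise with covariance $\mathrm{Id}$. Its fourth-order cumulants are therefore the expectations of the conditional ones. These vanish unless all four times lie in one long segment, and long segments start at rate $1/(L+1)$. Filtering by $R$ turns the weight $\Phi_j$ for $X$ into the weight $\Psi_j$ for $u$. The limiting covariance matrix of the statistics thus has entries
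$$g_L(G)_{ij}=(G_0)_{ij}+\frac{\operatorname{Cov}(Y^\top T_iY,Y^\top T_jY)-2\operatorname{tr}T_iT_j}{L+1}.$$

The map $g_L$ is continuous. By (6.5) it converges to the identity, uniformly on compact sets. Given a target $G_*$, take a closed ball around it consisting of positive definite matrices. For large $L$, the map $G\mapsto G_*+G-g_L(G)$ sends this ball into itself. Brouwer's theorem yields $G$ with $g_L(G)=G_*$. ∎

**Proof of Theorem 4.1.** By Theorem 3.1(i), validity for all regular filters means that $\kappa$ vanishes on $\mathcal A_d$. Suppose first that $\bar\mu$ has equal entries. Then $d=m$, $\Phi=cf^{-1}$ and $\mathcal A_d=\{2\pi\langle c\rangle\mathrm{Id}\}$. Since $\kappa(\mathrm{Id})=E|e|^4-m(m+2)$, validity is equivalent to (b).

Otherwise $d\ge2$. Put $t=\sum_k\bar\mu_k=M(\Phi)$. Then $\bar\mu_1+\dots+\bar\mu_k>kt/d$ for $1\le k<d$. So $\mathcal A_d$ contains a neighbourhood of $(t/d)\mathrm{Id}$ within the hyperplane $\operatorname{tr}A=t$. The polynomial $\kappa$ therefore vanishes on $\mathcal A_d$ if and only if it vanishes on this hyperplane.

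If $t\ne0$, homogeneity gives $\kappa(A)=0$ for all $A$. In particular the quartic form $k(x)=\kappa(xx^\top)$ vanishes, which is (a).

Let $t=0$ and $d\ge3$, and let $x,y$ be orthonormal. The symmetry of the cumulant tensor gives
$$k(x)+k(y)=\kappa(xx^\top-yy^\top)+\tfrac12\kappa(xy^\top+yx^\top)=0 .$$
Applying this to the three pairs in an orthonormal triple gives $k=0$, which is again (a).

If $t=0$ and $d=2$, then
$$\kappa\begin{pmatrix}a&b\\b&-a\end{pmatrix}=a^2(\kappa_{1111}-2\kappa_{1122}+\kappa_{2222})+4ab(\kappa_{1112}-\kappa_{1222})+4b^2\kappa_{1122}.$$
This vanishes identically exactly under the cumulant conditions in (c). ∎

**Proof of Corollary 4.2.** Under (a), $A(B)=0$ for every square filter, so (b), (c) and (d) hold. Theorem 3.1 shows that (b) implies (a).

Assume (c). Random signs in an eigenbasis of $A$ give $\kappa(A)=-2\|A\|^2$. Hence $A(B)=0$ for all the listed filters. Write $B^{\circ\dagger}\Phi B^\circ=\sum_hN_he^{-ih\lambda}$. The filter $B^\circ$ gives $N_0=0$.

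We have $(z-a)/(1-az)=-a+(1-a^2)\sum_{h\ge1}a^{h-1}z^h$. So the other filters give
$$(\mathrm{Id}-xx^\top)\Big(\sum_{h\ge1}a^{h-1}N_{-h}\Big)x=0\qquad\text{for all }a\text{ and }x .$$
Thus every real vector is an eigenvector of every $N_{-h}$. All $N_h$ are therefore multiples of the identity, and (a) follows.

Assume (d), and fix $B\in\mathcal B_m(f)$ and a shock distribution. The standardized Wold innovation is $\sum_jU^\circ_je(t-j)$, where $U^\circ=(B^\circ)^{-1}B$ is unitary. The fourth-order term of the companion process is
$$\sum_j\kappa\big(U_j^{\circ\top}A(B^\circ)U^\circ_j\big)=O\big(\max_j\|U_j^\circ\|^2\big).$$
Multiply $B$ by $\exp(iN\sin\lambda)$. This preserves regularity and does not change $A(B)$. The coefficients of this factor are values of Bessel functions, which tend to zero uniformly as $N\to\infty$. Hence $\max_j\|U_j^\circ\|\to0$. This is immediate for trigonometric polynomials, and follows in general by $L^2$-approximation and the Cauchy–Schwarz inequality. Therefore (d) forces $\kappa(A(B))=0$, which is (b). ∎

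**Proof of Theorem 4.3.** By Corollary 4.2, $F$ is a ratio functional at $f$ if and only if $\Phi_f=c_ff^{-1}$ with $\langle c_f\rangle=0$.

(i) For $H\in\mathcal W$, the path $f_t=f^{1/2}\exp(tH)f^{1/2}$ is smooth in $\mathcal F$, and $\operatorname{tr}(f_t^{-1}\dot f_t)=\operatorname{tr}H$. Suppose that $F$ is a ratio functional everywhere and that $\det g/\det f$ is constant. For $H=\log(f^{-1/2}gf^{-1/2})$, the trace of $H$ is constant and $f_1=g$. Then
$$\frac{d}{dt}F(f_t)=\int c_{f_t}\operatorname{tr}H\,d\lambda=0,$$
so $F(f)=F(g)$.

Conversely, the invariance makes $F(f_t)$ constant for every $H\in\mathcal W$ of constant trace. Differentiation at $t=0$ gives $\langle\operatorname{tr}\Psi H\rangle=0$, where $\Psi=R\Phi_fR$. Taking for $H$ the Fourier partial sums of the traceless part of $\Psi$ shows that $\Psi$ is scalar almost everywhere. Taking $H=\mathrm{Id}$ shows that its mean is zero.

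(ii) Let $f\in\mathcal O$, and fix a real symmetric $D\ne0$ with $\operatorname{tr}D=0$. There is a cosine polynomial $p\neq0$ of degree at most $J$ such that
$$\int p\,\operatorname{tr}(\Phi_jf^{1/2}Df^{1/2})\,d\lambda=0,\qquad j=1,\dots,J.$$
For small $\epsilon>0$, the function $g=f^{1/2}(\mathrm{Id}+\epsilon pD)f^{1/2}$ lies in $\mathcal O$ and has the same $J$ spectral means as $f$. Hence $\Phi_g=\Phi_f$, which gives $c_f(\mathrm{Id}+\epsilon pD)=c_g\mathrm{Id}$ almost everywhere. The traceless part of this identity shows that $c_fp=0$. Since $p$ has finitely many zeros, $\Phi_f=0$. ∎

**Proof of Proposition 4.4.** The gradient $\Phi=cf^{-1}$ has bounded variation, so $\|\Phi_h\|=O(1/|h|)$. Let $\Phi^{[\ell]}$ be its Fourier partial sum of degree $\ell$. Taylor's formula and (2.4) give
$$F(\hat f)-F(f)=M_n(\Phi^{[\ell]})-M(\Phi)+O_P(n^{-2/3}).$$
The variable $M_n(\Phi-\Phi^{[\ell]})$ has variance $o(1/n)$ by Lemma 2.1(iii). Its mean is $O(\sum_{|h|>\ell}\|\Gamma(h)\|/|h|)=O(\ell^{-2})$. The first limit now follows from Lemma 2.1 and Theorem 3.1, since $\tau_0^2=4\pi m\int c^2d\lambda$.

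For the bootstrap, work on the event that $\hat f$ is uniformly close to $f$. If a weight $\Theta$ is a trigonometric polynomial of degree at most $\ell$, then
$$\int\operatorname{tr}(\Theta\hat f^*)\,d\lambda=\frac{2\pi}n\sum_{1\le|j|\le n/2}\operatorname{tr}\{\Theta(\lambda_j)I^*(\lambda_j)\}.$$
By independence and the discrete Parseval identity, the bootstrap variance of this sum is at most $C\langle\|\Theta\|^2\rangle/n$.

The frequencies in the sum differ from a full Fourier grid in at most two points. Hence $E^*\Gamma^*(h)=\hat\Gamma(h)+O(1/n)$ uniformly in $|h|\le\ell$, and $\sup_\lambda\|E^*\hat f^*-\hat f\|=O(n^{-2/3})$. It follows that $\hat f^*-\hat f$ obeys the bounds (2.4) in bootstrap probability. Taylor's formula then gives
$$\sqrt n\{F(\hat f^*)-F(\hat f)\}=\sqrt n\int\operatorname{tr}\big\{(c\hat f^{-1})^{[\ell]}(\hat f^*-E^*\hat f^*)\big\}\,d\lambda+o_{P^*}(1).$$
The weight $(c\hat f^{-1})^{[\ell]}$ converges to $\Phi$ in $L^2$, in probability. By the variance bound, it can be replaced by $\Phi^{[k]}$ with $k$ fixed, at an error that is arbitrarily small for large $k$. Apply (2.2) to $\Phi^{[k]}$ and let $k\to\infty$. ∎

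**Proof of Theorem 4.6.** Let $\Psi_\pm$ be the positive and negative parts of $\Psi$. By (6.1) and (6.3), uniformly in $U$,
$$Q\approx Q^+-Q^-,\qquad Q^\pm=\mathcal C(\Psi_\pm^{1/2}U)^\top\,\Pi\,\mathcal C(\Psi_\pm^{1/2}U).$$
Let $N_j$ be the coefficients of $\Psi_+^{1/2}U$, and put $A^+=\sum_jN_j^\top N_j=\langle U^\dagger\Psi_+U\rangle$. Then $Q_{tt}^+=\sum_{s=1}^nN_{s-t}^\top N_{s-t}$. Hence $0\preceq Q^+_{tt}\preceq A^+$ and $\sum_tQ_{tt}^+=nA^+$. Consequently,
$$\sum_t\|Q_{tt}^+\|^2\le\sum_t\operatorname{tr}(Q_{tt}^+A^+)=n\|A^+\|^2\le n\sum_k\langle\psi_k^+\rangle^2 .$$
The last step is the Ky Fan argument of Theorem 3.1(i), applied to $\Psi_+$. The analogous bound holds for $Q^-$, and $\operatorname{tr}(Q^+_{tt}Q^-_{tt})\ge0$. Thus, uniformly over $\mathcal P$,
$$\tau_n^2\le\tau_0^2+\frac Kn\sum_t\|Q_{tt}\|^2\le\tau_0^2\,(1+K\theta/2)+o(1). \tag{6.6}$$

To attain this bound, let $W$ be a measurable unitary function with $W^\dagger\Psi W=\operatorname{diag}(\psi_k)$. Let $D_n$ be diagonal, with $k$-th entry $1$ where $\psi_k\ge0$ and $e^{-in\lambda}$ where $\psi_k<0$. Take $U=(WD_n,0)$. Omitting the zero columns,
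$$\Psi_+^{1/2}U=W\operatorname{diag}\big((\psi_k^+)^{1/2}\big),\qquad\Psi_-^{1/2}U=e^{-in\lambda}\,W\operatorname{diag}\big((\psi_k^-)^{1/2}\big).$$
Apart from the shift, these functions do not depend on $n$. So (6.1) yields
$$Q\approx\Pi\,\mathcal C(\operatorname{diag}\psi_k^+)-\Pi'\,\mathcal C(\operatorname{diag}\psi_k^-),$$
where $\Pi'$ projects onto the times $1-n,\dots,0$.

The diagonal blocks on the right are $\operatorname{diag}\langle\psi_k^+\rangle$ for $1\le t\le n$ and $-\operatorname{diag}\langle\psi_k^-\rangle$ for $1-n\le t\le0$. For independent components of excess kurtosis $K$, it follows that $\tau_n^2\to\tau_0^2(1+K\theta/2)$. By (6.1) and (6.4), the same limit is obtained with regular filters whose $L^2$-distance from these tends to zero.

Finally, take any sequence of processes in $\mathcal P$. By (2.2) and (2.4), $q_n^*\to z_\alpha\tau_0$ in probability. Along a subsequence on which $\tau_n\to\tau$, Lemma 2.1(i) gives
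$$P(|V_n|\le r_nq_n^*)\to P(\tau|Z|\le rz_\alpha\tau_0).$$
The formula of the theorem follows from (6.6) and its sharpness. By (2.4) and the Lipschitz continuity of ordered eigenvalues, $\hat\theta\to\theta$ in probability uniformly over $\mathcal P$. ∎
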